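# When is the partially linear instrument harmless? A sharp odds-ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strongly can an instrument depend on the covariates before the partially linear optimal instrument of Chen, Chen and Lewis (2024) stops estimating a convex average of treatment effects? Their guarantee requires independence. We show that, under strong monotonicity and rich covariates, the weights are nonnegative whenever all odds ratios between the instrument and the covariates are at most 2. The instrument and the covariates may have any support, and the constant 2 cannot be increased. If odds ratios are at most $\Gamma$ and the error variance varies with the instrument by a factor of at most $\Lambda$, the exact frontier for the fully efficient instrument is $2\Lambda(1-1/\Gamma)\le 1$. Beyond the threshold, the worst-case total negative weight of the unweighted estimator is $\sqrt\Gamma\,(1-2/\Gamma)^4$ up to universal constants.

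Keywords: Two-stage least-squares, negative weights, partially linear regression, judge designs

## 1. Introduction

Instrumental variable specifications often leave out interactions between the instrument and the covariates. Chen, Chen and Lewis (2024), henceforth CCL, give an assumption that justifies this practice, and they derive the optimal instrument under it. With homoskedastic errors, that instrument is the partially linear regression of the treatment on the instrument $Z$ and the covariates $X$. Two-stage least-squares (TSLS) with judge dummies and court fixed effects is a familiar special case.

When treatment effects are heterogeneous, a better instrument also changes the estimand. Proposition 3.5 of CCL shows that the new estimand is a convex average of marginal treatment effects if $Z$ is independent of $X$. Their paper, however, is motivated by designs in which covariates are needed for identification, and in those designs $Z$ depends on $X$. This raises the question of how much dependence the method tolerates.

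Existing results do not quantify this. Suppose the covariates are rich enough to capture $\mathbb E[g(Z)\mid X]$ for every $g$, and everyone responds to the instrument in the same direction. The weights are then nonnegative if $Z$ is binary (Kolesár, 2013; Słoczyński, 2022). For general $Z$, it suffices that the fitted first stage orders the instrument values as the true first stage does. Blandhol, Bonney, Mogstad and Torgovitsky (2022) call such a first stage *monotonicity-correct*; see also Borusyak and Hull (2024). A fully interacted first stage has this property (Angrist and Imbens, 1995). An additive one can lose it under arbitrarily weak dependence, through the contamination mechanism of Goldsmith-Pinkham, Hull and Kolesár (2024). Weaker conditions, such as average monotonicity (Frandsen, Lefgren and Leslie, 2023) and covariance monotonicity (Yu, 2026), restrict the sign of the weights directly.[^1]

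This paper gives an answer that involves only the distribution of $(X,Z)$. If every odds ratio between $Z$ and $X$ is at most 2, the weights are nonnegative for every pattern of compliance allowed by strong monotonicity. This holds even when the fitted first stage orders the instrument values incorrectly. Above 2, the guarantee fails with two courts and three judges: all marginal treatment effects can be positive, and linear TSLS can be a convex average of them, while the optimal instrument gives a negative estimand. We also find the exact frontier under efficiency weighting, and the order of the worst-case negative weight at every level of dependence. To our knowledge, this is the first guarantee of convex weights under a fixed amount of dependence that is uniform over first stages and over the number of instrument values.

Section 2 derives the weights. Section 3 states the results, and Section 4 works through an example. Proofs are in Appendix A.

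[^1]: Mogstad, Torgovitsky and Walters (2021), Yu (2026), and Chow and Kasahara (2026) give primitive conditions for nonnegative weights that restrict the dependence *among several instruments*. Chow and Kasahara also show that efficient GMM weighting can produce negative weights, and give an exact sign condition that involves the first stage. Our conditions concern dependence between the instrument and the covariates, and hold uniformly over first stages.

## 2. Partially linear instruments with heterogeneous effects

We observe an outcome $Y=Y(W)$, a binary treatment $W=W(Z)$, a vector of instruments $Z$, and a vector of covariates $X$. The potential outcomes and $X$ have finite second moments, and $\operatorname{Var}(X)$ is nonsingular. Let $\mathbf D=[1,W,X']'$. For square-integrable $g(Z)$, write
$$\bar g(X)=\mathbb E[g(Z)\mid X],\qquad \tilde g=g(Z)-\bar g(X),$$
and let $\mathcal H$ be the space of all such $\tilde g$.

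**Assumption 2.1** (Random assignment, strong monotonicity, relevance). *$W(z)=\mathbb 1(u(z)>V)$ for some function $u$ and random variable $V$, and $Z\perp\!\!\!\perp (Y(0),Y(1),V)\mid X$. Moreover, $\mathbb E[W\tilde g]\ne0$ for some $g$.*

**Assumption 2.2** (Rich covariates). *$\bar g(X)$ is affine in $X$ for every $g$.*

The threshold $V$ may depend arbitrarily on $X$ and on the potential outcomes. Assumption 2.2 holds when $X$ is saturated or independent of $Z$. It is the condition of Blandhol *et al.* (2022), imposed on every transformation of $Z$.[^2]

Fix a weighting function $s=s(X,Z)$ that is bounded and bounded away from zero. Let $\check X=X-\mathbb E[sX\mid Z]/\mathbb E[s\mid Z]$ and
$$\Upsilon_s=\frac{\mathbb E[\mathbf D\mid Z]}{\mathbb E[s\mid Z]}+\mathbb E[\mathbf D\check X']\,\mathbb E[s\check X\check X']^{-1}\check X. \tag{1}$$
Let $\beta_s$ be the coefficient on $W$ in $\mathbb E[\Upsilon_s\mathbf D']^{-1}\mathbb E[\Upsilon_sY]$. CCL, building on Chamberlain (1992), propose two choices of $s$:

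- The *locally efficient* instrument takes $s\equiv1$. It is the partially linear regression $\mathbb{PL}[\mathbf D\mid Z;X]$, the least-squares projection onto functions $f(Z)+X'\eta$.
- The *fully efficient* instrument takes $s=\mathbb E[U^2\mid X,Z]$, where $U$ is the residual from a preliminary fit such as linear TSLS.

Their estimators converge to $\beta_s$ when the estimated instrument converges to (1) in mean square. Our results concern this limit.

Let $\pi$ be the law of $X$, $\mu$ the law of $Z$, and $P_x$ the law of $Z$ given $X=x$.

**Definition 2.1.** The design has *odds ratios at most $\Gamma$* if $(X,Z)$ has a positive density $r$ with respect to $\pi\otimes\mu$ such that
$$\frac{r(x,z)\,r(x',z')}{r(x,z')\,r(x',z)}\le\Gamma\quad\text{for all }x,x',z,z'. \tag{2}$$
The weighting function has *variance ratios at most $\Lambda$* if $s(x,z)=s_0(x)s_1(x,z)$ with $1\le s_1\le\Lambda$.

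In a judge design, (2) says that the ratio of any two judges' caseloads changes by a factor of at most $\Gamma$ between any two courts. Independence is $\Gamma=1$. The quantity $\log\Gamma$ bounds the projective diameter of the conditional laws $P_x$ in the sense of Birkhoff (1957).

Under (2), $\mathcal H$ is closed in $L^2$. For square-integrable $\psi$, there is thus a unique $\Pi_s\psi\in\mathcal H$ such that
$$\mathbb E[s\,(\Pi_s\psi)\,\tilde g]=\mathbb E[\psi\tilde g]\quad\text{for all }g. \tag{3}$$
Let $A_v=\{z:u(z)>v\}$ and $\mathrm{MTE}(X,V)=\mathbb E[Y(1)-Y(0)\mid X,V]$. The next lemma is the representation of Heckman and Vytlacil (2005), specialized to (1).

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2 and condition (2), let $h=\Pi_sW$. Then*
$$\beta_s=\frac{\mathbb E[hY]}{\mathbb E[hW]}=\mathbb E[\omega(X,V)\,\mathrm{MTE}(X,V)],\qquad \omega(x,v)=\frac{\int_{A_v}h(x,z)\,P_x(dz)}{\mathbb E[sh^2]}, \tag{4}$$
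*and $\mathbb E[\omega(X,V)]=1$.*

[^2]: Assumption 2.2 is used only for the first equality in (4). Without it, our results still describe the estimand $\mathbb E[hY]/\mathbb E[hW]$, which partials out the covariates nonparametrically.

## 3. Convexity and negative weights

### 3.1. The frontier

**Theorem 3.1.** *Let $\Gamma,\Lambda\ge1$, and consider the condition*
$$2\Lambda\left(1-\frac1\Gamma\right)\le1. \tag{5}$$

*(1) Suppose Assumptions 2.1 and 2.2 hold, with odds ratios at most $\Gamma$ and variance ratios at most $\Lambda$. If (5) holds, then $\omega(X,V)\ge0$ almost surely.*

*(2) If (5) fails, there is a distribution satisfying those assumptions and bounds, with $X\in\{0,1\}$ and $Z\in\{-1,0,1\}$, for which $\mathrm{MTE}>0$ everywhere and $\beta_s<0$. In this distribution, linear TSLS has nonnegative weights, and $s$ is the conditional second moment of its residual.*

For the locally efficient instrument, $\Lambda=1$ and (5) reads $\Gamma\le2$. Efficiency weighting lowers the threshold to $2\Lambda/(2\Lambda-1)$. For instance, it is $4/3$ when the error variance can double across judges within a court. Heteroskedasticity across courts does not affect the threshold.

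The main step is the following pointwise bound on least-squares projections.

**Proposition 3.2.** *Suppose (2) and (5) hold and $1\le s\le\Lambda$. Then, for every bounded $\psi(X,Z)\ge0$,*
$$\Pi_s\psi\le\frac{\mathbb E[\psi\mid Z]}{\mathbb E[s\mid Z]}\quad\text{almost surely}. \tag{6}$$

When $s\equiv 1$ and $X$ is saturated, the proposition says that $\Gamma\le2$ implies
$$\mathbb{PL}[\psi\mid Z;X]\le\mathbb E[\psi\mid Z]+\mathbb E[\psi\mid X]\quad\text{for all }\psi\ge0.$$
That is, a two-way fixed effects fit of nonnegative data never exceeds the row mean plus the column mean. Under independence, the two sides differ by exactly $\mathbb E[\psi]$. Dependence can reduce this margin, but cannot make it negative until $\Gamma$ exceeds 2.

The consequence that we use is a sign property:
$$\psi\ge0\ \text{ and }\ \psi=0\text{ on }\{Z\in A\}\quad\Longrightarrow\quad\Pi_s\psi\le0\text{ on }\{Z\in A\}. \tag{7}$$
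In words, making some judges more lenient cannot raise the fitted relative leniency of any other judge, in any court.

**Remark 3.3** (The first stage need not be monotonicity-correct). For every $\Gamma>1$, Section 4 gives a design in which the partially linear regression ranks two judges in the wrong order. Theorem 3.1 therefore cannot be obtained by verifying the condition of Blandhol *et al.* (2022). ■

**Remark 3.4** (Designs with empty cells). Many judge designs have empty cells and violate (2). If $(X,Z)$ has finite support, (7) can still be checked directly. Let $\tilde{\mathbf z}(x,z)$ be the vector of instrument dummies minus its conditional mean given $X=x$. Then (7) says that
$$Q=\tilde{\mathbf z}(x,z)'\,\mathbb E[s\tilde{\mathbf z}\tilde{\mathbf z}']^{+}\,\tilde{\mathbf z}(x',z')\le0$$
for all support points with $z\neq z'$, where $+$ denotes the pseudoinverse.

For fixed $s$, this condition is necessary and sufficient for the weights in (4) to be nonnegative for all $u$ and all laws of $V$ given $X$. Sufficiency follows from the proof of Theorem 3.1. For necessity, suppose $Q>0$, and rank $z$ highest and $z'$ lowest. Let some people in cell $x'$ be treated unless $Z=z'$, let a vanishing share in cell $x$ be treated only when $Z=z$, and let everyone else be a never-taker. The weight $\omega$ of the second group tends to a positive multiple of $-Q$. ■

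### 3.2. Beyond the frontier

Now take $s\equiv1$, and let $\mathcal N=\mathbb E[\max\{-\omega(X,V),0\}]$ be the total negative weight. If the marginal treatment effects lie in an interval of length one, then $\beta_s$ lies within distance $\mathcal N$ of that interval. Let $\mathcal N^\star(\Gamma)$ be the supremum of $\mathcal N$ over all distributions that satisfy Assumptions 2.1 and 2.2 and condition (2). This supremum allows arbitrarily many instrument values and arbitrarily weak first stages.

**Theorem 3.5.** *$\mathcal N^\star(\Gamma)=0$ for $\Gamma\le2$. There are universal constants $0<c_1<c_2<\infty$ such that, for all $\Gamma>2$,*
$$c_1\sqrt\Gamma\left(1-\frac2\Gamma\right)^4\le\mathcal N^\star(\Gamma)\le c_2\sqrt\Gamma\left(1-\frac2\Gamma\right)^4. \tag{8}$$
*Moreover, for all $\Gamma>2$,*
$$\frac{(\sqrt{\Gamma-1}-1)^4}{8\Gamma\sqrt{\Gamma-1}}\le\mathcal N^\star(\Gamma)\le\frac34\sqrt\Gamma. \tag{9}$$

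Negative weight thus appears only at fourth order in $\Gamma-2$. Since the lower bound uses three judges and two courts, adding judges or courts can increase the worst case by at most a constant factor. The theorem determines the order of $\mathcal N^\star$ but not its exact value. The constant $c_2$ from our proof is too large for numerical use.

## 4. A numerical illustration

There are two courts, with $\mathrm P(X=1)=p$, and three judges $Z\in\{-1,0,1\}$, with $u(z)=z$. In court $x$, judges $-1$ and $1$ each hear a share $q_x/2$ of the cases, where $0<q_1<q_0<1$. The largest odds ratio is
$$\Gamma=\frac{q_0(1-q_1)}{q_1(1-q_0)}.$$
Everyone in court 0 is a never-taker. For some $\tau\in(0,1)$, a share $(1-\tau)/2$ of court 1 consists of *high compliers* ($V=1/2$), who are treated only by judge 1. The rest are *low compliers* ($V=-1/2$), who are treated by judges 0 and 1. Let $s=1+(\Lambda-1)Z^2$.

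The space $\mathcal H$ is spanned by $Z$ and $Z^2-q_X$, which are orthogonal under the weight $s$. Since $\mathbb E[WZ]=pq_1/2$ and $\mathbb E[W(Z^2-q_X)]=-\tau pq_1(1-q_1)/2$,
$$h=\frac{pq_1}2\left\{\frac{Z}{\mathbb E[sZ^2]}-\frac{\tau(1-q_1)(Z^2-q_X)}{\mathbb E[s(Z^2-q_X)^2]}\right\}. \tag{10}$$
By (4), the weights of high and low compliers are proportional to $1-\tau\lambda^2$ and $1+\tau\lambda^2$, with $\lambda>0$ defined below. The total weight on high compliers is therefore
$$\frac{(1-\tau)(1-\tau\lambda^2)}{2(1+\tau^2\lambda^2)},\qquad\text{where }\lambda^2=\frac{(1-q_1)^2\,\mathbb E[sZ^2]}{\mathbb E[s(Z^2-q_X)^2]}. \tag{11}$$

When $s\equiv1$, (10) ranks judge 1 below judge 0 exactly when $\tau(1-q_1)\mathbb E[q_X]>\mathbb E[q_X(1-q_X)]$. For any $q_0>q_1$, this holds if $\tau$ is close enough to one. This verifies Remark 3.3.

Table 1 reports one instance. The partially linear instrument doubles the first-stage partial $R^2$ of linear TSLS and reverses the sign of the estimand. Adding $Z$ to the list of instruments, the safeguard in Remark 3.3 of CCL, does not change the population first stage and so gives the same estimand.

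**Table 1.** Population weights and estimands

| First stage | Weight on low compliers | Weight on high compliers | Estimand |
|---|---|---|---|
| Linear in $Z$ | $3/4$ | $1/4$ | $13/4$ |
| Partially linear | $9/8$ | $-1/8$ | $-1/8$ |
| Fully interacted | $39/44$ | $5/44$ | $89/44$ |

*Notes.* Here $p=\tau=1/2$, $q_0=8/9$, $q_1=1/9$, and $s\equiv1$, so that $\Gamma=64$ and $\lambda=2$. The treatment effect is 1 for low compliers and 10 for high compliers.

## 5. Conclusion

The causal interpretation of the partially linear instrument survives a fixed amount of dependence between the instrument and the covariates. Odds ratios up to 2 are always safe, and no larger bound is. Efficiency weighting reduces this allowance according to (5). For the unweighted estimator, both the odds-ratio condition and the exact check in Remark 3.4 involve only the assignment mechanism, so they can be assessed before treatments or outcomes are observed.

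## Appendix A. Proofs

Throughout, $x,x',y$ denote covariate values and $z,z',t$ denote instrument values. We write $P$ for the law of $(X,Z)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $\Pi=\Pi_1$.

After discarding null sets, $r(x,\cdot)$ is the $\mu$-density of $P_x$ for every $x$, and $r(\cdot,z)$ is the $\pi$-density of $X$ given $Z=z$ for every $z$. Clearing denominators in (2) and integrating gives
$$\frac1\Gamma\le r\le\Gamma,\qquad \frac{r(x,t)}{r(y,t)}\ge\frac1\Gamma.$$
Hence every $\bar g$ is bounded, and $\operatorname{Var}(g)/\Gamma\le\|\tilde g\|^2\le\operatorname{Var}(g)$. In particular, $\mathcal H$ is closed.

**Lemma 2.2.** *The estimand $\beta_s$ has the representation (4), with weights that average to one.*

*Proof.* We have $\mathbb E[s\check X\mid Z]=0$. It follows from (1) that $\mathbb E[s\Upsilon_sf]=\mathbb E[\mathbf Df]$ when $f$ is a function of $Z$ or a coordinate of $\check X$. The identity therefore holds for all partially linear $f$, and by Assumption 2.2 these include $\mathcal H$.

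In particular, $\Omega=\mathbb E[\Upsilon_s\mathbf D']=\mathbb E[s\Upsilon_s\Upsilon_s']$. If $a'\Upsilon_s=0$, then $a'\mathbf D$ is orthogonal to all partially linear functions. Relevance forces its coefficient on $W$ to vanish. Then $a'\mathbf D$ is itself partially linear, so it is zero and $a=0$. Thus $\Omega$ is positive definite.

Let $\mathbf e$ select the coordinate of $W$, and let $h_0=\mathbf e'\Omega^{-1}\Upsilon_s$. Then $\beta_s=\mathbb E[h_0Y]$ and $\mathbb E[h_0\mathbf D]=\mathbf e$. Since $h_0$ is partially linear and orthogonal to $(1,X)$, it lies in $\mathcal H$. Also, $\mathbb E[sh_0\tilde g]=(\mathbf e'\Omega^{-1}\mathbf e)\,\mathbb E[W\tilde g]$, so $h_0$ is a positive multiple of $h$. Since $\mathbb E[h_0W]=1$, this gives $\beta_s=\mathbb E[hY]/\mathbb E[hW]$.

By (3), $\mathbb E[hW]=\mathbb E[sh^2]$. Finally, write $Y=Y(0)+W\{Y(1)-Y(0)\}$ and integrate over $Z$ given $(X,V,Y(0),Y(1))$, using $\mathbb E[h\mid X]=0$. This gives (4). The same calculation with $W$ in place of $Y$ gives $\mathbb E[\omega]=1$. □

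**Proposition 3.2.** *Under (2), (5), and $1\le s\le\Lambda$, inequality (6) holds for every bounded $\psi\geq 0$.*

*Proof.* We express (6) as the nonnegativity of a symmetric form. We prove nonnegativity for unit weights, and then raise the weights to $s$ in small steps. Steps 1 and 2 do not use (5).

*Step 1: a symmetric form.* A *source* is a pair $a=(\psi_a,s_a)$ of bounded functions of $(X,Z)$ with $\psi_a\ge0$ and $1\le s_a\le\Lambda$. Define
$$\varphi_a=\mathbb E[\psi_a\mid Z],\qquad S_a=\mathbb E[s_a\mid Z],\qquad\zeta_a=s_a\varphi_a-S_a\psi_a,$$
so that $\mathbb E[\zeta_a\mid Z]=0$. For a weight $\sigma(X,Z)\in[1,\Lambda]$, let
$$k_a^\sigma=\varphi_a+\Pi_\sigma(\zeta_a-\sigma\varphi_a).$$
Then $\sigma k_a^\sigma-\zeta_a\perp\mathcal H$ and $\mathbb E[k_a^\sigma]=\mathbb E[\psi_a]$. For the source $a=(\psi/\mathbb E[s\mid Z],\,s)$, the function $k_a^s$ is the right side of (6) minus the left side. It therefore suffices to show that $k_a^s\ge0$ for every source.

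Each $k_a^\sigma$ is essentially bounded. To see this, write $k_a^\sigma=m(X)+g(Z)$ with $m$ bounded, and let $\varepsilon=\sigma k_a^\sigma-\zeta_a$. Orthogonality to $\mathcal H$ gives $\mathbb E[\varepsilon\mid Z]=\mathbb E[\mathbb E[\varepsilon\mid X]\mid Z]$, which is at most $\Gamma\,\mathbb E|\varepsilon|$ in absolute value. Hence $g\,\mathbb E[\sigma\mid Z]=\mathbb E[\varepsilon+\zeta_a-\sigma m\mid Z]$ is bounded.

For two sources $a$ and $b$, define
$$F_\sigma(a,b)=\mathbb E[\sigma k_a^\sigma k_b^\sigma-\zeta_ak_b^\sigma-\zeta_bk_a^\sigma].$$
By orthogonality, this value is unchanged if we replace $k_a^\sigma$ by any element of $\varphi_a+\mathcal H$ while keeping $k_b^\sigma$ fixed. The same holds with $a$ and $b$ exchanged. Replacing $k_a^\sigma$ by $\varphi_a$ gives
$$F_\sigma(a,b)=\mathbb E[S_a\psi_ak_b^\sigma]\quad\text{if }s_a=\sigma. \tag{12}$$
For a second weight $\sigma'$, evaluate both $F_\sigma$ and $F_{\sigma'}$ at the pair $(k_a^{\sigma'},k_b^\sigma)$. This gives
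$$F_\sigma(a,b)=F_{\sigma'}(a,b)+\mathbb E[(\sigma-\sigma')k_a^{\sigma'}k_b^\sigma]. \tag{13}$$

*Step 2: a kernel for $F_1$.* Since $k_a^1=\bar\varphi_a+\Pi\zeta_a$ and $\bar\varphi_a\perp\mathcal H$,
$$F_1(a,b)=\mathbb E[\bar\varphi_a\bar\varphi_b]-\mathbb E[\zeta_a\bar\varphi_b]-\mathbb E[\zeta_b\bar\varphi_a]-\langle\Pi\zeta_a,\Pi\zeta_b\rangle. \tag{14}$$
We have $\bar\varphi_a(y)=\int r(y,z)\psi_a(x,z)\,dP(x,z)$. For bounded $m$,
$$\mathbb E[\zeta_am(X)]=\int\left[\int s_a(y,z)r(y,z)\{m(y)-m(x)\}\,\pi(dy)\right]\psi_a(x,z)\,dP(x,z). \tag{15}$$
For fixed $(x,z)$, define $B_a^{x,z}\in L^2(P)$ by
$$B_a^{x,z}(y,t)=s_a(y,z)\,r(y,z)\left\{\frac{r(x,t)}{r(y,t)}-1\right\}.$$
Then $\langle B_a^{x,z},\tilde g\rangle=\int s_a(y,z)r(y,z)\{\bar g(x)-\bar g(y)\}\,\pi(dy)$. Since $\mathbb E[\zeta_a\tilde g]=-\mathbb E[\zeta_a\bar g]$, (15) shows that $\Pi\zeta_a=\int\Pi B_a^{x,z}\,\psi_a(x,z)\,dP(x,z)$.

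Substituting into (14) gives
$$F_1(a,b)=\iint K\,\psi_a(x,z)\,\psi_b(x',z')\,dP(x,z)\,dP(x',z'), \tag{16}$$
where, with $\gamma=1-1/\Gamma$, the bounded kernel $K=K(x,z,x',z')$ is
$$K=\int r(y,z)r(y,z')\{1-\gamma s_a(y,z)-\gamma s_b(y,z')\}\,\pi(dy)+J_a+J_b-\langle\Pi B_a^{x,z},\Pi B_b^{x',z'}\rangle,$$
$$J_a=\int s_a(y,z)r(y,z)\left\{r(x,z')-\frac{r(y,z')}\Gamma\right\}\pi(dy)\ge0,$$
$$J_b=\int s_b(y,z')r(y,z')\left\{r(x',z)-\frac{r(y,z)}\Gamma\right\}\pi(dy)\ge0.$$

We now bound the inner product in $K$ by a multiple of $J_a+J_b$. The likelihood ratio $L(t)=r(x,t)/r(y,t)$ has mean one under $P_y$, and by (2) it lies in $[1/\Gamma,\ \Gamma L(z')]$. Taking the expectation of $\{\Gamma L(z')-L\}\{L-1/\Gamma\}\ge0$, as in Bhatia and Davis (2000), gives
$$\operatorname{Var}_{P_y}(L)\le\Gamma\gamma\,\{L(z')-1/\Gamma\}.$$
Multiply by $s_a(y,z)^2r(y,z)^2$ and integrate over $y$. Doing the same for $b$, we obtain
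$$\|B_a^{x,z}\|^2\le\Gamma\gamma\Lambda J_a\sup_y\frac{r(y,z)}{r(y,z')},\qquad\|B_b^{x',z'}\|^2\le\Gamma\gamma\Lambda J_b\sup_y\frac{r(y,z')}{r(y,z)}.$$
By (2), the product of the two suprema is at most $\Gamma$. The inner product is therefore at most $\Gamma^{3/2}\gamma\Lambda\sqrt{J_aJ_b}$, and
$$K\ge(1-2\Lambda\gamma)\int r(y,z)r(y,z')\,\pi(dy)+\left(1-\tfrac12\Gamma^{3/2}\Lambda\gamma\right)(J_a+J_b). \tag{17}$$

*Step 3: raising the weights.* Call $\sigma$ *good* if $F_\sigma(a,b)\ge0$ for all sources $a,b$. If $\sigma$ is good, then (12), applied to $a=(\psi,\sigma)$ for all bounded $\psi\geq0$, shows that $k_b^\sigma\ge0$ for every $b$.

Condition (5) gives $\Lambda\gamma\le1/2$ and $\Gamma\le2$. Both coefficients in (17) are then nonnegative, so the weight $1$ is good.

Suppose $\sigma'$ is good and $\sigma'\le\sigma\le\sigma'+1/2$. Fix $b$, and let $n<\infty$ be the essential supremum of $\max\{-k_b^\sigma,0\}$. For $a=(\psi,\sigma)$, equations (12) and (13) and the inequality $k_a^{\sigma'}\ge0$ give
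$$\mathbb E[S_a\psi k_b^\sigma]\ge-\frac n2\,\mathbb E[k_a^{\sigma'}]=-\frac n2\,\mathbb E[\psi].$$
Since $\psi\ge0$ is arbitrary and $S_a\ge1$, we have $k_b^\sigma\ge-n/2$ almost surely. Thus $n\le n/2$, so $n=0$. Both terms on the right of (13) are now nonnegative for all $a$ and $b$, so $\sigma$ is good.

By induction, $\min\{s,1+j/2\}$ is good for every integer $j\ge0$. For large $j$ this weight is $s$. □

**Theorem 3.1.** *Condition (5) guarantees nonnegative weights. If it fails, a sign reversal is possible with binary $X$ and three-valued $Z$.*

*Proof.* (1) We first verify (7) for $s=s_0s_1$. Reweight the law of $X$ in proportion to $s_0$, keeping the conditional laws $P_x$ fixed. This preserves $\mathcal H$, the null sets, and the odds ratios. By (3), $\Pi_s\psi$ under the original law equals $\Pi_{s_1}(\psi/s_0)$ under the new law. Proposition 3.2 therefore gives (7) for bounded $\psi$.

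Fix $v$, and let
$$\psi(x,z)=\mathrm P(V<u(z)\mid X=x)-\mathrm P(V\le v\mid X=x).$$
The first term is $\mathbb E[W\mid X=x,Z=z]$, and $\Pi_s$ maps functions of $X$ to zero. Hence $h=\Pi_s\psi^+-\Pi_s\psi^-$. The positive part $\psi^+$ vanishes on $A_v^c$, and the negative part $\psi^-$ vanishes on $A_v$. Since elements of $\mathcal H$ have mean zero given $X$, (7) implies that
$$\mathbb E[h\mathbb 1_{A_v}\mid X]=-\mathbb E[(\Pi_s\psi^+)\mathbb 1_{A_v^c}\mid X]-\mathbb E[(\Pi_s\psi^-)\mathbb 1_{A_v}\mid X]\ge0.$$
Almost surely, this holds for all rational $v$. Since $\omega(x,\cdot)$ is right-continuous, it holds for all $v$.

(2) Use the design of Section 4 with $q_1=q_0/\{\Gamma-(\Gamma-1)q_0\}$, so that the largest odds ratio is $\Gamma$. As $p\to0$,
$$\lambda^2\to\frac{\Lambda(1-q_1)^2}{\Lambda(1-q_0)^2+q_0(1-q_0)}=1+q_0\left\{2\left(1-\frac1\Gamma\right)-\frac1\Lambda\right\}+O(q_0^2). \tag{18}$$
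If (5) fails, we can therefore choose $q_0$ and then $p$ small enough that $\lambda>1$. With $\tau=1/\lambda$, the weight (11) is negative. By continuity, high compliers in court 1 keep a negative weight after we give both complier types a small positive share in court 0.

Set $\mathbb E[Y(0)\mid X,V]=0$. Set the MTE equal to 1 for everyone except high compliers in court 1, and make theirs large enough that $\beta_s<0$. Linear TSLS has nonnegative weights because $\mathbb E[Z\mid X]=0$ and $u(z)=z$.

It remains to make $s$ the true conditional second moment. The conditional means just chosen determine the linear TSLS coefficient vector $\theta$. Let $U(w)=Y(w)-[1,w,X]\theta$, and take a large constant $\sigma_0^2$. By adding conditionally mean-zero noise to the potential outcomes, we can arrange that
$$\mathbb E[U(1)^2\mid X,V]=\sigma_0^2\left\{1+\frac{(\Lambda-1)\mathbb 1(V=1/2)}{\mathrm P(V=1/2\mid X)}\right\},\qquad\mathbb E[U(0)^2\mid X,V]=\sigma_0^2\left\{1+\frac{(\Lambda-1)\mathbb 1(V=-1/2)}{\mathrm P(V=-1/2\mid X)}\right\}.$$
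High compliers are treated only at $Z=1$, and low compliers are untreated only at $Z=-1$. Thus $\mathbb E[U(W)^2\mid X,Z]=\sigma_0^2s$. Rescaling $s$ does not change $\beta_s$. □

**Theorem 3.5.** *$\mathcal N^\star(\Gamma)$ vanishes for $\Gamma\le2$, and satisfies (8) and (9) for $\Gamma>2$.*

*Proof.* The case $\Gamma\le2$ is Theorem 3.1. Let $\Gamma>2$.

*Step 1: the lower bounds.* In Section 4, take $\Lambda=1$, $q_0=(\Gamma-2)/(\Gamma-1)$, and $q_1=q_0/2$. The largest odds ratio is $\Gamma$. By (18), $\lambda\to\Gamma/(2\sqrt{\Gamma-1})>1$ as $p\to0$. With $\tau=1/\lambda$, (11) gives $\mathcal N=(\lambda-1)^2/(4\lambda)$, whose limit is the left side of (9). Since $(\sqrt{\Gamma-1}+1)^2\le2\Gamma$, that limit is at least $\sqrt\Gamma(1-2/\Gamma)^4/32$.

*Step 2: reduction to an angle bound.* We may assume that $u(Z)$ is uniform on $[0,1]$ and that $V\in[0,1]$. To achieve this, let $F_u$ be the distribution function of $u(Z)$, and append an independent uniform variable $T$ to $Z$. Replace $u$ by $(1-T)F_u(u-)+TF_u(u)$, and replace $V$ by $F_u(V)$. This preserves (2), and leaves $W$, $h$, and $\omega(X,V)$ unchanged almost surely.

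For bounded $\nu(X,V)\ge0$, let $h_\nu=\Pi(\nu W)$, and let $M_\nu$ be the law of $(X,V)$ multiplied by $\nu$. Then
$$\langle h_\nu,\tilde g\rangle=\int\operatorname{Cov}_{P_x}(g,\mathbb 1_{A_v})\,dM_\nu(x,v).$$
Taking $g$ to be an indicator and applying Cauchy–Schwarz gives, for each $v$,
$$\int P_{x'}(A_{v\vee v'})\,P_{x'}(A^c_{v\wedge v'})\,dM_\nu(x',v')\le\sqrt{v(1-v)}\,\|h_\nu\|. \tag{19}$$

Suppose that, for some $\rho\in[0,1)$,
$$\langle h_\nu,h_{\nu'}\rangle\ge-\rho\,\|h_\nu\|\|h_{\nu'}\|\quad\text{for all bounded }\nu,\nu'\ge0. \tag{20}$$
Take $\nu=\mathbb 1(\omega\ge0)$ and $\nu'=1-\nu$, so that $h=h_\nu+h_{\nu'}$. Let $a=\|h_\nu\|$ and $b=\|h_{\nu'}\|$. Then
$$\|h\|^2\ge\tfrac{1-\rho}2(a+b)^2+\tfrac{1+\rho}2(a-b)^2\ge\sqrt{1-\rho^2}\,|a^2-b^2|.$$
Consequently,
$$1+2\mathcal N=\mathbb E|\omega|=\frac{\langle h_\nu-h_{\nu'},h\rangle}{\|h\|^2}=\frac{a^2-b^2}{\|h\|^2}\le\frac1{\sqrt{1-\rho^2}}. \tag{21}$$

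*Step 3: a bound for every $\Gamma$.* We show that, for all bounded $\nu,\nu'\ge0$,
$$\|h_\nu-h_{\nu'}\|\le3\sqrt\Gamma\,H,\qquad\text{where }H=\|h_\nu+h_{\nu'}\|. \tag{22}$$
Let $M=M_{\nu+\nu'}$, and define
$$i_{x,v}(z)=r(x,z)P_x(A_v^c)\mathbb 1_{A_v}(z),\qquad o_{x,v}(z)=r(x,z)P_x(A_v)\mathbb 1_{A_v^c}(z).$$
Then $\operatorname{Cov}_{P_x}(g,\mathbb 1_{A_v})=\int g\,(i_{x,v}-o_{x,v})\,d\mu$. Let $I=\int i_{x,v}\,dM$ and $O=\int o_{x,v}\,dM$, so that $\langle h_\nu+h_{\nu'},\tilde g\rangle=\int g\,(I-O)\,d\mu$. Taking $g=I-O$ shows that $\|I-O\|\le H$.

Now fix any $g$. Since $\|\tilde g\|^2$ is the $\pi$-average of $\operatorname{Var}_{P_y}(g)$, there is a $y$ with $\operatorname{Var}_{P_y}(g)\le\|\tilde g\|^2$. Subtract a constant from $g$ so that $\bar g(y)=0$, and write $r_y=r(y,\cdot)$. Then $\int g^2r_y\,d\mu\le\|\tilde g\|^2$, and so $\int g^2\,d\mu\le\Gamma\|\tilde g\|^2$. Using $I+O=|I-O|+2\min\{I,O\}$ and Cauchy–Schwarz,
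$$\langle h_\nu-h_{\nu'},\tilde g\rangle\le\int|g|(I+O)\,d\mu\le\|\tilde g\|\left\{\sqrt\Gamma H+2\left(\int\frac{\min\{I,O\}^2}{r_y}\,d\mu\right)^{1/2}\right\}. \tag{23}$$

To bound the last integral, choose $v_0$ with $P_y(A_{v_0})=1/2$. For $v\le v_0$, let
$$\alpha_{x,v}=2\int_{A_{v_0}}i_{x,v}\,d\mu,\qquad G(v)=\int_{v'\le v}\alpha_{x',v'}\,dM(x',v').$$
The number $\alpha_{x,v}$ is the $P_y$-average of $i_{x,v}/r_y$ over $A_{v_0}$. By (2), $i_{x,v}/r_y\le\Gamma\alpha_{x,v}$ everywhere. For $v'\le v$, the integral $\int_{A_v}i_{x',v'}\,d\mu$ is the integrand of (19). Applying (19) to $\nu+\nu'$ therefore gives
$$\int_{v'\le v}\int_{A_v\setminus A_{v_0}}i_{x',v'}\,d\mu\,dM(x',v')\le\frac{H-G(v)}2.$$
Expand $I^2$ as a double integral, and bound it by twice the part with $v'\le v$. On $A_{v_0}^c$, only $v\le v_0$ contributes. Hence
$$\int_{A_{v_0}^c}\frac{I^2}{r_y}\,d\mu\le\Gamma\int_{[0,v_0]}(H-G)\,dG\le\Gamma\left\{HG(v_0)-\frac{G(v_0)^2}2\right\}\le\frac{\Gamma H^2}2.$$
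The middle inequality uses $\int G\,dG\ge G(v_0)^2/2$, which holds for any right-continuous cumulative distribution.

Reversing the order of $u$ exchanges $i$ and $o$, so the same argument gives $\int_{A_{v_0}}O^2/r_y\,d\mu\le\Gamma H^2/2$. The last integral in (23) is thus at most $\Gamma H^2$, which proves (22).

Rescale $\nu$ and $\nu'$ so that $\|h_\nu\|=\|h_{\nu'}\|=1$; if either norm is zero, (20) is trivial. Then (22) gives (20) with $\rho=(9\Gamma-1)/(9\Gamma+1)$. By (21), $1+2\mathcal N\le(9\Gamma+1)/(6\sqrt\Gamma)$, so $\mathcal N\le3\sqrt\Gamma/4$. This completes (9), and gives the upper bound in (8) for $\Gamma\ge2.001$.

*Step 4: a bound near $\Gamma=2$.* Let $\Gamma=2+\delta$ with $0<\delta\le10^{-3}$. Let $\eta_{x,v}\in\mathcal H$ represent the bounded linear functional $\tilde g\mapsto\operatorname{Cov}_{P_x}(g,\mathbb 1_{A_v})$. Then $\eta_{x,v}$ is continuous in $v$, and $h_\nu=\int\eta_{x,v}\,dM_\nu$.

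Fix $v'\le v$, and consider the disjoint sets $A=A_v$ and $C=A_{v'}^c$. Apply (12) and (16) with $\sigma=s_a=s_b=1$, $\psi_a=m(X)\mathbb 1_A$, and $\psi_b=m'(X)\mathbb 1_C$, for bounded $m,m'\ge0$. By (12) and disjointness, $F_1(a,b)=-\langle\Pi\psi_a,\Pi\psi_b\rangle$. Also, $\Pi\psi_a=\int m(x)\eta_{x,v}\,\pi(dx)$ and $\Pi\psi_b=-\int m'(x')\eta_{x',v'}\,\pi(dx')$. Since $m$ and $m'$ are arbitrary,
$$\langle\eta_{x,v},\eta_{x',v'}\rangle=\int_A\int_CK\,P_{x'}(dz')\,P_x(dz)$$
for almost all $(x,x')$. Both sides are continuous in $(v,v')$, so one null set works for all $v'\le v$.

Since $\int r(y,z)r(y,z')\,\pi(dy)\le\Gamma$, inequality (17) with $\Lambda=1$ gives $K\ge-\delta+(J_a+J_b)/4$. Integrating (2) gives $P_y(C)P_x(C^c)\le\Gamma P_x(C)P_y(C^c)$, and hence
$$\Gamma P_x(C)-P_y(C)\ge(\Gamma-1)P_x(C)P_y(C)\ge\Gamma^{-2}P_{x'}(C)\,\mu(C).$$
Using $r(x',\cdot)\ge1/\Gamma$ and $\Gamma^4\le17$, we obtain
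$$\int_CJ_a\,P_{x'}(dz')\ge\Gamma^{-2}\int r(y,z)\{\Gamma P_x(C)-P_y(C)\}\,\pi(dy)\ge\frac{P_{x'}(C)\,\mu(C)}{17}.$$
Likewise, $\int_AJ_b\,P_x(dz)\ge P_x(A)\mu(A)/17$. Since $\mu(A)=1-v$ and $\mu(C)=v'$,
$$\langle\eta_{x,v},\eta_{x',v'}\rangle\ge P_x(A_v)\,P_{x'}(A_{v'}^c)\left\{\frac{(1-v)+v'}{68}-\delta\right\}. \tag{24}$$

Let $\epsilon=68\delta$. The right side of (24) is negative only if $v\ge1-\epsilon$ and $v'\le\epsilon$. Every $P_x$ gives probability at least $1-\Gamma\epsilon\ge1/2$ to each of $A_{1-\epsilon}^c$ and $A_\epsilon$. Applying (19) at $1-\epsilon$ and at $\epsilon$ therefore gives
$$\int_{v\ge1-\epsilon}P_x(A_v)\,dM_\nu\le2\sqrt\epsilon\,\|h_\nu\|,\qquad\int_{v\le\epsilon}P_x(A_v^c)\,dM_\nu\le2\sqrt\epsilon\,\|h_\nu\|.$$
Integrate (24) against $M_\nu\otimes M_{\nu'}$, treating the two orderings of $(v,v')$ separately. This yields (20) with $\rho=8\epsilon\delta=544\delta^2$. By (21), $\mathcal N\le\rho^2=544^2\delta^4$, which is the upper bound in (8) on the remaining range. □
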